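# Defense semantics of argumentation: which reasons can be realized?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The defense semantics of Liao and van der Torre records, for each extension of an argument graph, which accepted arguments defend which. We ask when a given list of such records is exactly the defense semantics of some finite argument graph, with auxiliary arguments allowed. The problem is polynomial under grounded semantics, NP-complete under stable semantics, $\Sigma_2^p$-complete under preferred semantics and NEXPTIME-complete under complete semantics. We also determine its complexity for every bound on the length of the list. Under complete semantics it is polynomial for two extensions, $\Sigma_2^p$-complete for three and NEXPTIME-complete from four on. A realizable list of three complete defense extensions over $n$ arguments has a realization with $O(n^2)$ arguments, whereas a list of four may require $2^{\Omega(n)}$.

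## 1 Introduction

An extension of an argument graph [5] says which arguments can be accepted together. The defense semantics of Liao and van der Torre [8] also says why. Its extensions consist of pairs $\langle a,b\rangle$, meaning that $a$ attacks an attacker of $b$, so that accepting $a$ is a reason for accepting $b$. In [8] the graph is known and the reasons are derived from it. Suppose instead that an agent reports only its possible positions and its reasons within each. Two examples show that such a report may fit no graph at all.

First, the graph $c\leftarrow a\leftrightarrows b$ has the stable extensions $\{a\}$ and $\{b,c\}$, with reasons $\{\langle a,a\rangle\}$ and $\{\langle b,b\rangle,\langle b,c\rangle\}$. Replace the second set by $\{\langle b,c\rangle,\langle c,b\rangle\}$. The accepted arguments are unchanged, but no graph has these two stable defense extensions. As we shall see, two rival positions must contain cycles of reasons of equal length.

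Second, no graph has exactly the complete defense extensions $\emptyset$ and $\{\langle a,a\rangle,\langle b,b\rangle\}$, since $a$ could then be accepted without $b$. If $\langle a,b\rangle$ is added to the second set, a graph exists.

This leads to the question of this paper: which lists of reasons come from an argument graph? For extensions without reasons, the question is known as realizability. Dunne, Dvořák, Linsbichler and Woltran [6] characterized the sets of stable and of preferred extensions by conditions that can be tested in polynomial time. To our knowledge, realizability has not been studied for defense semantics. We obtain the following classification, where the list is given explicitly and the graph may contain any finite number of further arguments.

| Number of extensions | $\le1$ | $\le2$ | $\le3$ | $\le k$ for fixed $k\ge4$, or unbounded |
|---|---|---|---|---|
| grounded | in P | in P | in P | in P |
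| stable | in P | NP-complete | NP-complete | NP-complete |
| preferred | in P | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete | $\Sigma_2^p$-complete |
| complete | in P | in P | $\Sigma_2^p$-complete | NEXPTIME-complete |

Since NP $\neq$ NEXPTIME, realizability of four complete defense extensions is unconditionally outside NP.

Section 2 recalls the semantics. Section 3 reduces realizability to a question about monotone maps. Section 4 treats stable and preferred semantics, and Section 5 treats grounded and complete semantics. Section 6 concludes and discusses related work. The longer proofs are in the Appendix.

## 2 Argumentation semantics and defense semantics

An *argument graph* $\mathcal F=(\mathcal A,\to)$ is a finite directed graph whose arcs are called attacks. A set $S$ is *conflict-free* if there is no attack within it. It *defends* $v$ if it attacks every attacker of $v$, and $\Gamma(S)$ denotes the set of arguments it defends. An unattacked argument is *initial*.

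A conflict-free set $S$ is *admissible* if $S\subseteq\Gamma(S)$, *complete* if $S=\Gamma(S)$, and *stable* if it attacks everything outside it. The maximal complete extensions are *preferred*. The least one is *grounded*, and is obtained by iterating $\Gamma$ from $\emptyset$. Every admissible set lies in a preferred extension, and remains admissible when an argument it defends is added [5].

**Definition 1 (Defense [8]).** The pair $\langle u,v\rangle$ is a *defense* if $\{u,v\}$ is conflict-free and $u\to c\to v$ for some $c$. The pair $\langle ø,v\rangle$ is a defense if $v$ is initial. For $E\subseteq\mathcal A$, let $\mathrm d(E)$ be the set of defenses $\langle x,v\rangle$ with $v\in E$ and $x\in E\cup\{ø\}$. For a set $D$ of pairs, $\mathrm{def}(D)$ is the set of arguments occurring in $D$.

The complete, grounded, preferred and stable *defense extensions* (CO, GR, PR, ST) are defined in [8] through an auxiliary graph. We need only the following description [8, Corollaries 3 and 4]. Under each of the four semantics, the defense extensions of $\mathcal F$ are the sets $\mathrm d(E)$, where $E$ ranges over the extensions of $\mathcal F$, and $\mathrm{def}(\mathrm d(E))=E$.

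We often use the following fact about a monotone map $f$ on the subsets of a finite set. It follows by iterating $f$ from $S$.

**(T)** If $S\subseteq T$, $S\subseteq f(S)$ and $f(T)\subseteq T$, then $f$ has a fixed point between $S$ and $T$.

For a relation $R$, we write $R[U]$ for the digraph it induces on $U$. Cycles are directed and simple, and a loop is a cycle of length one. A *source component* is a strongly connected component that no arc enters from outside.

## 3 Specifications and schemes

**Definition 2 (Realizability).** A *specification* is a finite set $\mathcal D$ of finite sets of pairs $\langle x,v\rangle$, where $v$ is an argument and $x$ is an argument or $ø$. It is *$\Sigma$-realizable* if it is the set of $\Sigma$-defense extensions of some argument graph.

The empty specification is realizable only under ST, for instance by a single self-attacking argument. From now on $\mathcal D\neq\emptyset$.

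The sets $\mathrm{def}(D)$ for $D\in\mathcal D$ are called *positions*. Let $V$ be their union, $n=|V|$ and $R=\bigcup\mathcal D$. Write $u\sim v$ if some position contains both $u$ and $v$. Put
$$I=\{v:\langle ø,v\rangle\in R\},\quad \mathrm{In}(v)=\{u\in V:\langle u,v\rangle\in R\},\quad N(v)=\mathrm{In}(v)\cup\{u\in V:u\not\sim v\}.$$
The members of $\mathrm{In}(v)$ are the *defenders* of $v$.

**Definition 3 (Coherence).** A specification is *coherent* if:

- **(C1)** each $D\in\mathcal D$ consists of all $\langle x,v\rangle\in R$ with $v\in\mathrm{def}(D)$ and $x\in\mathrm{def}(D)\cup\{ø\}$;
- **(C2)** each $v\in I$ lies in every position and has no defender;
- **(C3)** for every position $E$, each $v\in E\setminus I$ has a defender in $E$.

Coherence is necessary under all four semantics and can be tested in polynomial time, so we assume it. A coherent specification is determined by its positions and by $R$.

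Following [8], the *direct reasons* of $v$ are the sets $\mathrm{In}(v)\cap E$, where $E$ is a position containing $v$. (For $v\in I$ we use the empty set in place of $\{ø\}$.) Let $\rho(S)$ be the set of arguments that have a direct reason contained in $S$. We call $S$ *self-supporting* if $S\subseteq\rho(S)$.

The next notion describes how a realizing graph behaves on $V$.

**Definition 4 (Scheme).** A *scheme* is a relation $\rightsquigarrow$ on $V$ together with a monotone map $f:2^V\to2^V$ such that:

- **(S1)** positions are conflict-free in $(V,\rightsquigarrow)$, and if $u\rightsquigarrow c\rightsquigarrow v$ and $u\sim v$, then $u\in\mathrm{In}(v)$;
- **(S2)** every $S$ defends every member of $f(S)$ in $(V,\rightsquigarrow)$;
- **(S3)** if $v\in f(S)$, then $v\in f(S\cap N(v))$;
- **(S4)** $f(\emptyset)=I$, and $E\subseteq f(E)$ for every position $E$.

It is *exact* if the conflict-free fixed points of $f$ are precisely the positions.

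By (S3), every scheme has the following locality property.

**(L)** If $E$ is a position, $S\subseteq E$ and $v\in E$, then $v\in f(S)$ iff $v\in f(S\cap\mathrm{In}(v))$.

Together with (S4), this gives $\rho(S)\subseteq f(S)$ for all $S$.

Moreover, $(\rightsquigarrow,\rho)$ is a scheme whenever (S1) holds and all positions are admissible in $(V,\rightsquigarrow)$. Indeed, a member of $E$ that attacks an attacker of $v\in E$ lies in $\mathrm{In}(v)\cap E$, which gives (S2). The other conditions follow from the definition of $\rho$ and coherence.

A *rule* for $v$ is a subset of $\mathrm{In}(v)$. A family of rules *generates* the map sending $S$ to the set of arguments with a rule contained in $S$. Such a map is monotone and satisfies (S3).

**Lemma 1.** *Let $\mathcal D$ be coherent.*

*(a) $\mathcal D$ is CO-realizable iff it has an exact scheme. In that case $n+2^n$ arguments suffice. If the map of the scheme is generated by at most two rules per argument, then $O(n^2)$ arguments suffice.*

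*(b) $\mathcal D$ is PR-realizable iff its positions are pairwise incomparable and there is a scheme $(\rightsquigarrow,\rho)$ in which every conflict-free self-supporting set lies in a position.*

The proof is in the Appendix. It encodes $f$ by self-attacking arguments, as is done for the defense formulas of [6].

**Example 1.** Let $\mathcal D=\{\emptyset,\{\langle a,a\rangle,\langle a,b\rangle,\langle b,b\rangle\}\}$. Take $\rightsquigarrow$ empty, and give both $a$ and $b$ the single rule $\{a\}$. This scheme is exact. One realization has two further self-attacking arguments $\delta,\delta'$ and the attacks $a\leftrightarrows\delta\to b$ and $a\to\delta'\leftrightarrows b$.

## 4 Realizing reasons under stable and preferred semantics

We begin with the obstruction in the first example of Section 1. Suppose there are two positions $X,Y$, and put $P=X\setminus Y$ and $Q=Y\setminus X$. A cycle of $R[P]$ and a cycle of $R[Q]$ are *opposed* if they can be written as $p_1\dots p_\ell$ and $q_1\dots q_\ell$ with
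$$p_1\rightsquigarrow q_1\rightsquigarrow p_2\rightsquigarrow\dots\rightsquigarrow p_\ell\rightsquigarrow q_\ell\rightsquigarrow p_1 .$$
If we choose disjoint pairs of equally long cycles and let $\rightsquigarrow$ consist of just these attacks, then $(\rightsquigarrow,\rho)$ is a scheme. Conversely, every attack can be traced back to such a pair.

**Lemma 2.** *In a scheme for two positions, every attack joins some $p\in P$ and some $q\in Q$. Moreover, there are opposed cycles from which $p$ and $q$ are reachable in $R[P]$ and $R[Q]$, respectively.*

*Proof.* The first claim holds because $X$ and $Y$ are conflict-free. They are also admissible, so every attacker is attacked. An attack $v_1\rightsquigarrow v_0$ therefore extends to a sequence with $v_{t+1}\rightsquigarrow v_t$ for all $t$. The sequence alternates between $P$ and $Q$, and $\langle v_{t+2},v_t\rangle\in R$ by (S1). Its first repetition yields the two cycles. ∎

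**Theorem 1.** *ST-realizability is NP-complete, and is NP-hard already for two extensions. A coherent specification with one member is always ST-realizable.*

*Proof.* We claim that $\mathcal D$ is ST-realizable iff some $\rightsquigarrow$ satisfies (S1) and makes every position stable in $(V,\rightsquigarrow)$. For necessity, restrict a realizing graph to $V$.

For sufficiency, add two kinds of self-attacking arguments. For each $v\notin I$, add $\delta_v$, which attacks $v$ and is attacked by the members of $N(v)$. For each stable extension $S$ of $(V,\rightsquigarrow)$ that is not a position, add $\eta_S$, attacked by the members of $V\setminus S$, as in [6].

Every position $E$ attacks every $\eta_S$, since distinct stable extensions are incomparable. It also attacks every $\delta_v$. If $v\in E$, this is (C3). Otherwise some $u\in E$ attacks $v$, and then $u\not\sim v$. So the stable extensions are exactly the positions.

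Members of $I$ are unattacked, because $(\rightsquigarrow,\rho)$ is a scheme, and all other members of $V$ are attacked. For $u\sim v$, there is an attack path of length two from $u$ to $v$ iff $u\in\mathrm{In}(v)$. This proves the claim and membership in NP. For one position, take $\rightsquigarrow$ empty.

For hardness we reduce from the directed Hamiltonian cycle problem [7]. Let $H$ have $m\geq2$ vertices, each with an entering arc. Let $D_1$ be the arc set of $H$, and $D_2$ the arc set of a disjoint cycle of length $m$. If $H$ has a Hamiltonian cycle, oppose it to $D_2$ and apply the claim. Conversely, a realization of $\{D_1,D_2\}$ has an attack between the two positions. By Lemma 2, $H$ then has a cycle of length $m$. ∎

Under preferred semantics, the arguments $\eta_S$ no longer remove unwanted extensions. A self-supporting set that lies in no position must be destroyed by a conflict, and Lemma 2 limits the available conflicts. This gives the next reduction, proved in the Appendix.

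**Lemma 3.** *From a formula $\exists\vec x\,\forall\vec y\,\neg\psi$ with $\psi$ in 3-CNF, one can construct in polynomial time sets $D_X,D_Y$ such that the following are equivalent:*

1. *the formula is true;*
2. *$\{D_X,D_Y\}$ is PR-realizable;*
3. *$\{\emptyset,D_X,D_Y\}$ is CO-realizable.*

**Theorem 2.** *PR-realizability is $\Sigma_2^p$-complete, and is $\Sigma_2^p$-hard already for two extensions. A coherent specification with one member is always PR-realizable.*

*Proof.* By Lemma 1(b), we can guess $\rightsquigarrow$ and then check all subsets of $V$ universally. For one position, take $\rightsquigarrow$ empty. Hardness follows from Lemma 3, since deciding those formulas is $\Sigma_2^p$-complete [14]. ∎

## 5 Realizing reasons under grounded and complete semantics

Under complete semantics, $\rho$ is no longer always the right map. In Example 1 it has the unwanted fixed point $\{a\}$. We now determine how complicated the map has to be. Proposition 1 and Lemmas 4 and 5 are proved in the Appendix.

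A CO-realizable specification has a least position. So at most three positions form either a chain or a *fork*, that is, a least position and two incomparable ones.

**Proposition 1.** *Let a coherent specification have positions $E_0\subsetneq\dots\subsetneq E_t$ with $t\le2$. For $1\le i\le t$, put $L_i=E_i\setminus E_{i-1}$. Let $C_i$ be the set of vertices from which every vertex of $R[L_i]$ is reachable in $R[L_i]$ by a walk of positive length. The specification is CO-realizable iff:*

1. *every member of $E_0$ is reachable from $I$ in $R[E_0]$;*
2. *every $C_i$ is nonempty;*
3. *when $t=2$, $R$ has an arc from $L_1$ to $C_2$ or from $L_2$ to $C_1$.*

*In that case it has an exact scheme generated by at most two rules per argument.*

**Corollary 1.** *GR-realizability, and CO-realizability for at most two extensions, are decidable in polynomial time.*

*Proof.* The claim for CO is immediate. A GR-realizable specification has one member, and satisfies condition 1 by induction along the iteration of $\Gamma$ from $\emptyset$. Conversely, condition 1 gives a realization with a unique complete extension, which is grounded. ∎

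Forks are harder. A rule that is needed to derive one maximal position may create new fixed points inside the other. Repairing these may in turn disturb the first position. Brouwer's fixed point theorem shows that both positions can be served at once.

**Lemma 4.** *A CO-realizable specification whose positions form a fork has an exact scheme generated by at most two rules per argument.*

**Theorem 3.** *CO-realizability for at most three extensions is $\Sigma_2^p$-complete. Every realizable instance has a realization with $O(n^2)$ arguments.*

*Proof.* By Proposition 1 and Lemma 4, it suffices to guess $\rightsquigarrow$ and at most two rules per argument. Checking that they form an exact scheme is in coNP. Hardness follows from Lemma 3, and the size bound from Lemma 1(a). ∎

With four extensions, exponentially many rules can be necessary. We use *dependency quantified Boolean formulas*. Such a formula $\Phi$ has universal variables, existential variables, a set $X_y$ of universal variables for each existential $y$, and a CNF matrix $\varphi$. *Skolem functions* for $\Phi$ are functions $s_y:\{0,1\}^{X_y}\to\{0,1\}$ whose substitution makes $\varphi$ true under every assignment of the universal variables. Deciding whether they exist is NEXPTIME-complete [13]. We may assume that $\varphi$ and its clauses are nonempty. By adding a dummy universal variable, we may also assume that every $X_y$ is nonempty.

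We first turn $\Phi$ into a monotone circuit with feedback. Its *wires* are a wire $h_0$, two *literal wires* $v,\bar v$ for each variable $v$, and some *inner gates*. A *gate* with inputs $(a,b,c)$ computes $(a\vee b)\wedge c$. Thus the inputs $(a,a,c)$ give a conjunction, and $(a,b,h_0)$ give a disjunction when $h_0$ is true.

The inner gates form an acyclic circuit of linear size over $h_0$ and the literal wires. When $h_0$ is true, two of them compute
$$\mathit{clash}=\bigvee_v(v\wedge\bar v),\qquad \mathit{out}=\mathit{clash}\vee\Big(\psi\wedge\bigwedge_v(v\vee\bar v)\Big).$$
Here $\psi$ is the negation normal form of $\neg\varphi$, with $\bar v$ in place of $\neg v$.

For existential $y$, the wire $y$ is called an *oracle* and is not a gate. Every other literal wire $\ell$, including $\bar y$, is a gate with inputs $(\ell,\mathit{clash},h_0)$. List all gates as $w_1,\dots,w_m$, where $w_j$ has inputs $(a_j,b_j,c_j)$.

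**Definition 5 (Specification of a formula).** The specification $\mathcal D_\Phi$ has $I=\emptyset$ and four positions $\emptyset,E_0,E_1,E_2$. Its arguments and defenders are as follows, where $1\le j\le m$ and $q_0$ means $h_1$.

| Argument | Positions containing it | Defenders |
|---|---|---|
| $h_0$ | $E_0$ | $h_0,\ k_0,\ \mathit{out}$ |
| $k_0$ | $E_0$ | $h_0,\ k_0$ |
| $h_1$ | $E_1$ | $h_1,\ r_m$ |
| $k_1$ | $E_1$ | $k_1,\ r_m$ |
| $h_2$ and $k_2$ | $E_2$ | $h_2,\ k_2$ |
| $z$ | $E_0,E_1$ | $h_0,\ k_1$ |
| $\alpha_j$ | $E_0,E_1$ | $a_j,\ q_{j-1}$ |
| $\beta_j$ | $E_0,E_2$ | $b_j,\ h_2$ |
| $\gamma_j$ | $E_0,E_2$ | $c_j,\ h_2$ |
| $o_j$ | $E_0,E_1,E_2$ | $\alpha_j,\ \beta_j$ |
| $r_j$ | $E_0,E_1$ | $o_j,\ z$ |
| $q_j$ | $E_1$ | $r_j,\ k_1$ |
| $w_j$ | $E_0$ | $r_j,\ \gamma_j$ |
| oracle $y$ | $E_0$ | $x$ and $\bar x$ for all $x\in X_y$ |

This specification is coherent. The positions $E_1$ and $E_2$ force every realization to evaluate the gates correctly inside $E_0$, while the oracles remain to be chosen. An assignment falsifying $\varphi$ then appears as a fifth complete extension.

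For an assignment $\tau$, let $S_\tau$ be the set of literal wires that it makes true.

**Lemma 5.** *(a) If $\Phi$ has Skolem functions, then $\mathcal D_\Phi$ has an exact scheme.*

*(b) Let $(\rightsquigarrow,f)$ be an exact scheme for $\mathcal D_\Phi$. For $\tau\in\{0,1\}^{X_y}$, put $s_y(\tau)=1$ iff $y\in f(S_\tau)$. Then the $s_y$ are Skolem functions for $\Phi$.*

**Theorem 4.** *CO-realizability is NEXPTIME-complete, and is NEXPTIME-hard already for four extensions.*

*Proof.* By Lemma 1(a), we can guess $\rightsquigarrow$ and the table of $f$, and check in exponential time that they form an exact scheme. Hardness follows from Lemmas 1(a) and 5. ∎

The hardness comes entirely from the reasons. To realize just the sets $\emptyset,E_0,E_1,E_2$, let $h_0,h_1,h_2$ attack one another. Give every other $v\in V$ its own self-attacking attacker, attacked by $h_i$ iff $v\in E_i$. This graph has fewer than $2n$ arguments. With the reasons prescribed, the exponential bound of Lemma 1(a) cannot be avoided.

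**Theorem 5.** *For every $t\ge1$ there is a CO-realizable specification with four members and $O(t)$ arguments whose realizations all have at least $2^{t-1}$ arguments.*

*Proof.* Let $\Phi$ have universal variables $x_1,\dots,x_t$, and existential variables $y_1,\dots,y_t$ depending on all of them. Let its matrix express $y_1=x_1$ and $y_i=y_{i-1}\oplus x_i$ for $i\ge2$. Then $\mathcal D_\Phi$ has $O(t)$ arguments and is realizable.

Take any realization. By the proof of Lemma 1, $f(S)=\Gamma(S)\cap V$ is the map of an exact scheme. By Lemma 5(b), $S_\tau$ defends $y_t$ iff $\tau$ has odd parity.

For each even $\tau$, choose an attacker of $y_t$ that $S_\tau$ does not attack. If $\tau\neq\tau'$ are even, then $S_\tau\cup S_{\tau'}$ contains the literal set of an odd assignment, obtained by flipping one variable on which they differ. So this union attacks every attacker of $y_t$. Hence the $2^{t-1}$ chosen attackers are distinct. ∎

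## 6 Conclusions

We have classified the realizability problem for the four defense semantics of [8], for every bound on the number of extensions. Under stable and preferred semantics, prescribing the reasons makes the polynomial problems of [6] hard with only two extensions. Under complete semantics, the worst-case size of a smallest realization is at most quadratic for three extensions and exponential for four.

Other inverse problems in argumentation include three-valued realizability [10], synthesis from examples [12], and finding attacks consistent with acceptability data [11]. These prescribe the status of arguments rather than the defense relation.

The closest results to Theorem 4 concern Boolean networks. It is NEXPTIME-complete to decide whether a signed digraph is the interaction graph of a network without fixed points [1]. The same holds for unsigned digraphs and networks with exactly $k$ fixed points, for each $k\ge1$ [2]. The idea that an unspecified local function can store an exponentially long witness comes from that work. There, the network may use negation and only the number of fixed points is prescribed. Here, the map is monotone and its conflict-free fixed points are listed, so the gates have to be enforced by the overlaps between positions.

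Our results concern defenses as pairs. We have not treated the later attack-defense semantics [9], whose triples also name the attacker, or specifications that give only the root reasons of [8].

## Appendix

### 1. Proof of Lemma 1

*From graphs to schemes.* Suppose $\mathcal F$ realizes $\mathcal D$ under CO or PR. Let $\rightsquigarrow$ be its attack relation restricted to $V$, and let $f(S)=\Gamma(S)\cap V$.

If $u\to c\to v$ and $u\sim v$, then $\langle u,v\rangle$ is a defense within a position, so $u\in\mathrm{In}(v)$. This gives (S1) and (S3). Conditions (S2) and (S4) are immediate.

All admissible sets of $\mathcal F$ lie in positions, so they defend only members of $V$. Hence the admissible sets are the conflict-free sets $S\subseteq f(S)$, and the complete extensions are the conflict-free fixed points of $f$. This proves necessity in (a). Necessity in (b) follows because $(\rightsquigarrow,\rho)$ is a scheme and $\rho(S)\subseteq f(S)$.

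*From schemes to graphs.* Given a scheme, extend $(V,\rightsquigarrow)$ by a self-attacking argument $\delta_T$ for each $T\subseteq V$. The members of $T$ attack $\delta_T$, and
$$\delta_T\to v\quad\text{iff}\quad T\subseteq N(v)\ \text{ and }\ v\notin f(V\setminus T).$$

We claim that $S\subseteq V$ defends $v\in V$ iff $v\in f(S)$. If $v\in f(S)$ and $\delta_T\to v$, then $S$ meets $T$ by monotonicity. Together with (S2), this shows that $S$ defends $v$. If $v\notin f(S)$, put $T=N(v)\setminus S$. Then $\delta_T\to v$ by (S3), and $S$ does not attack $\delta_T$.

Taking $S=\emptyset$ shows that the initial arguments are the members of $I$, and that $\delta_{N(v)}$ attacks each $v\notin I$. So every $u\in\mathrm{In}(v)$ has an attack path of length two to $v$. Conversely, if $u\sim v$ and such a path exists, then $u\in\mathrm{In}(v)$, by (S1) or by the condition $T\subseteq N(v)$. By (C1), $\mathrm d(\mathrm{def}(D))=D$ for all $D\in\mathcal D$.

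No admissible set contains or defends a self-attacking argument. So the admissible sets are the conflict-free sets $S\subseteq f(S)$, and the complete extensions are the conflict-free fixed points of $f$. This proves sufficiency in (a) and (b), with $n+2^n$ arguments.

If there are at most two rules per argument, keep only the $\delta_T$ with $|T|\le2$ and the $\delta_{N(v)}$. When $v\notin f(S)$, choose from each rule for $v$ an element outside $S$. These elements form a set $T$ with $\delta_T\to v$, so the same proof applies. ∎

### 2. Proof of Lemma 3

*Construction.* Assume that $\psi$ has at least one clause, and that each clause has three literals, not necessarily distinct. Let $J$ consist of both literals of every variable and three symbols $c_1,c_2,c_3$ for every clause $c$.

For each $j\in J$, take two cycles $P_j,Q_j$ of $R$ of equal length, called *rings*. All rings are disjoint and have length at most $|J|$. Different indices get different lengths, except that $x$ and $\neg x$ get the same length when $x$ is existential.

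For nonempty $A,B\subseteq J$, a *link* $[A\mid B]$ is a new argument. Its defenders are the vertices of the rings $P_j$ with $j\in A$ and $Q_j$ with $j\in B$. A ring *requires* a link if the link is made a defender of all its vertices. We use the following links, omitting braces around singletons.

- Every ring requires $[A_0\mid J]$, where $A_0$ consists of the existential variables and the symbols $c_1$ of all clauses.
- For a clause $c=\ell_1\vee\ell_2\vee\ell_3$, the rings $P_{c_1},P_{c_2},P_{c_3}$ require $[c_2\mid\ell_1]$, $[c_3\mid\ell_2]$ and $[J\mid\ell_3]$, respectively.
- For universal $y$, the ring $Q_{\neg y}$ requires $[y\mid J]$.

Let $I=\emptyset$. The position $X$ consists of the $P$-rings and the links, and $Y$ of the $Q$-rings and the links. Let $D_X,D_Y$ be the restrictions of $R$ to them. Both specifications in the lemma are coherent, and they have the same schemes and the same map $\rho$.

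A set $S$ is self-supporting iff it is a union of rings and links with two properties. It contains every link required by one of its rings. For each of its links $[A\mid B]$, it contains all $P_j$ with $j\in A$ or all $Q_j$ with $j\in B$.

*1 implies 3.* Fix values of $\vec x$ under which $\psi$ is unsatisfiable. Oppose $P_j$ to $Q_j$ for every $j$, with one exception: if an existential $x$ is true, oppose $P_x$ to $Q_{\neg x}$ and $P_{\neg x}$ to $Q_x$. Thus $P_x$ is always opposed to the ring of the false literal of $x$. We show that $(\rightsquigarrow,\rho)$ is exact. Clearly $\emptyset$, $X$ and $Y$ are fixed points.

Suppose a conflict-free self-supporting set $S$ contains a $P$-ring and a $Q$-ring. Every ring has an opponent, so $S$ also misses a ring of each kind. The three kinds of links now give, in turn:

- $S$ contains $P_j$ for all $j\in A_0$, and so contains no $Q_\ell$ for a false existential literal $\ell$;
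- every clause has a literal $\ell$ with $Q_\ell\subseteq S$;
- if $y$ is universal and $Q_{\neg y}\subseteq S$, then $P_y\subseteq S$, and so $Q_y\not\subseteq S$.

Hence $\psi$ is satisfiable under the fixed values, a contradiction.

So every conflict-free fixed point lies in $X$ or in $Y$. If it is nonempty, it contains a ring and hence $[A_0\mid J]$. Inside $Y$, this forces all $Q$-rings. Inside $X$, it forces $P_{c_1}$, $P_{c_2}$, $P_{c_3}$ and then all $P$-rings. In both cases all links follow, so the fixed point is $X$ or $Y$.

*3 implies 2.* The same graph realizes both specifications.

*2 implies 1.* Take a scheme as in Lemma 1(b), and suppose the formula is false. A ring $P_x$ is opposed to at most one ring. Otherwise there would be a path $q\rightsquigarrow p\rightsquigarrow q'$ between different $Q$-rings, contrary to (S1).

For each existential $x$, make true a literal of $x$ whose $Q$-ring is not opposed to $P_x$. Extend these values to an assignment satisfying $\psi$. Let $S$ consist of the following rings and all links they require:

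- $Q_\ell$ for every true literal $\ell$;
- $P_x$ for every existential $x$, and $P_y$ for every false universal $y$;
- $P_{c_1},\dots,P_{c_t}$ for every clause $c$, where $\ell_t$ is its first true literal.

Then $S$ is self-supporting and lies in neither position. By the choice of lengths and of the existential values, it contains no two opposed rings. Since $R[X\setminus Y]$ and $R[Y\setminus X]$ are disjoint unions of rings, Lemma 2 shows that $S$ is conflict-free. This contradicts the choice of the scheme. ∎

### 3. Proof of Proposition 1

*Necessity.* Take an exact scheme. Since $V=E_t$ is a position, all sets are conflict-free and (L) applies to all of them.

The least fixed point is $E_0$. An argument in $f^{s+1}(\emptyset)\setminus I$ has a defender in $f^s(\emptyset)$, so condition 1 follows by induction.

Each $v\in L_i$ lies in $f(E_i)\setminus f(E_{i-1})$, and so has a defender in $L_i$. Thus every source component of $R[L_i]$ contains a cycle. If there were two source components $C,C'$, then (T) would apply to $E_{i-1}\cup C\subseteq E_i\setminus C'$. It would give a fixed point strictly between $E_{i-1}$ and $E_i$. So there is exactly one source component, and it is $C_i$.

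If condition 3 fails, then all defenders of members of $C_i$ lie in $E_0\cup C_i$, for $i=1,2$. So (T) applies to $E_0\cup C_2\subseteq V\setminus C_1$. The resulting fixed point is not a position.

*Sufficiency.* Let $\rightsquigarrow$ be empty and choose $c_i\in C_i$. If $t=2$, choose them so that an arc as in condition 3 ends in one of them, and let $u$ be its tail.

Members of $I$ get the empty rule. Every other $v$ gets the rule $\{\pi(v)\}$. For $v\in E_0$, $\pi(v)$ precedes $v$ on a shortest path from $I$ in $R[E_0]$. For $v\in L_i$, it precedes $v$ on a shortest walk of positive length from $c_i$ in $R[L_i]$.

If $t=2$ and the chosen arc ends in $c_2$, add $u$ to the rule for $c_2$. If it ends in $c_1$, give $c_1$ the second rule $\{u\}$.

These rules generate a scheme in which all positions are fixed points. Every fixed point contains $E_0$, and contains all or none of $L_i$ according to whether it contains $c_i$. The last modification excludes $E_0\cup L_2$. So the scheme is exact. ∎

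### 4. Proof of Lemma 4

Let the positions be $G\subsetneq E_1,E_2$, and let $(\rightsquigarrow,f)$ be exact. Throughout, $\{i,j\}=\{1,2\}$. Put
$$U_i=E_i\setminus G,\qquad \mathrm{In}_i(v)=\mathrm{In}(v)\cap U_i,\qquad g(S)=f(S\cup G)\setminus G.$$
Then $g$ is monotone and $g(U_i)=U_i$. By (L), for $S\subseteq U_i$ and $v\in U_i$, we have $v\in g(S)$ iff $v\in g(S\cap\mathrm{In}_i(v))$.

*Step 1: starting sets.* Let $\mathcal S_i$ be the family of nonempty $S\subseteq U_i$ with $S\subseteq g(S)$. It contains $U_i$. By exactness, iterating $g$ from any $S\in\mathcal S_i$ reaches $U_i$. For $v\in U_i$, let $\mathrm{rk}_S(v)$ be the least $t\ge0$ with $v\in g^t(S)$.

Fix a source component $K_i$ of $R[U_i\setminus U_j]$. For $v\in K_i$, we have $\mathrm{In}_i(v)\setminus K_i\subseteq U_j$ and $v\notin g(U_j)$. Hence $g$ maps $U_i\setminus K_i$ into itself. It follows that **every member of $\mathcal S_i$ meets $K_i$**.

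*Step 2: mixing derivations.* Let $\Delta_i$ be the simplex of probability vectors on $\mathcal S_i$. For $\lambda\in\Delta_i$ and $v\in U_i$, put
$$B(\lambda)=\bigcup\{S:\lambda_S>0\},\qquad p_\lambda(v)=\max_{S\in\mathcal S_i}\lambda_S\,2^{-\mathrm{rk}_S(v)} .$$
Weighted maxima replace convex combinations here, as in [3].

A *state* of side $i$ is a pair $(\lambda,B)$ with $\lambda\in\Delta_i$ and $B(\lambda)\subseteq B\subseteq U_i$. It assigns to each $v\in U_i$ a *body*
$$W(v)=\begin{cases}\mathrm{In}_i(v)&\text{if }v\in B,\\ \{u\in\mathrm{In}_i(v):p_\lambda(u)>p_\lambda(v)\}&\text{otherwise.}\end{cases}$$

We always have $v\in g(W(v))$. This is clear for $v\in B$. Otherwise, let $S$ attain the maximum in $p_\lambda(v)$. Then $\lambda_S>0$, so $v\notin S$ and $t=\mathrm{rk}_S(v)\geq1$. Every $u\in g^{t-1}(S)$ satisfies $p_\lambda(u)\ge\lambda_S2^{-(t-1)}>p_\lambda(v)$. Hence $W(v)\supseteq g^{t-1}(S)\cap\mathrm{In}_i(v)$, as required.

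*Step 3: the effect on the other side.* Take a state $(\lambda,B)$ of side $j$, with bodies $W$. For $v\in U_i$, put
$$A_i(v)=\begin{cases}W(v)&\text{if }v\in U_j\text{ and }W(v)\subseteq U_i,\\ \mathrm{In}_i(v)&\text{otherwise.}\end{cases}$$
In both cases $A_i(v)\subseteq\mathrm{In}_i(v)$ and $v\in g(A_i(v))$. Let $C_i(\lambda,B)$ be the least set that contains $K_i$ and contains $A_i(v)$ whenever it contains $v$. Then $C_i(\lambda,B)\in\mathcal S_i$.

Enlarging the bodies can only enlarge the sets $A_i(v)$, and hence $C_i$. In particular, $C_i$ is monotone in $B$.

If $\lambda'$ is close enough to $\lambda$, then positive coordinates stay positive, and strict inequalities between values of $p_\lambda$ persist. So the bodies of $(\lambda',B(\lambda'))$ contain those of $(\lambda,B(\lambda))$. Therefore the sets
$$O_S=\{\lambda\in\Delta_j:S\subseteq C_i(\lambda,B(\lambda))\},\qquad S\in\mathcal S_i,$$
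are open in $\Delta_j$. They cover $\Delta_j$, since $C_i(\lambda,B(\lambda))$ itself belongs to $\mathcal S_i$.

*Step 4: compatible states.* We use the partition-of-unity argument of Browder [4]. A partition of unity subordinate to this cover is a continuous map $\phi_i:\Delta_j\to\Delta_i$ such that $\phi_i(\lambda)_S>0$ implies $\lambda\in O_S$. By Brouwer's theorem, the continuous self-map $\phi_1\circ\phi_2$ of the simplex $\Delta_1$ has a fixed point $\lambda_1$. Put $\lambda_2=\phi_2(\lambda_1)$. Then, for both $i$,
$$B(\lambda_i)\subseteq C_i(\lambda_j,B(\lambda_j)).$$

Starting from $(B(\lambda_1),B(\lambda_2))$, iterate the monotone map
$$(B_1,B_2)\mapsto(C_1(\lambda_2,B_2),\,C_2(\lambda_1,B_1)).$$
The sequence increases, and ends in states $(\lambda_i,B_i)$ with $B_i=C_i(\lambda_j,B_j)$. Let $W_i$ be their bodies, and let $A_i$ be computed from $W_j$.

*Step 5: the rules.* For each $i$ and each $v\in U_i$, take the rule $W_i(v)\cup(\mathrm{In}(v)\cap G)$. For $v\in G$, take the rule $\mathrm{In}(v)\cap f^{t-1}(\emptyset)$, where $t$ is least with $v\in f^t(\emptyset)$. There are at most two rules per argument. Let $f'$ be the map they generate.

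By Step 2 and (L), $f'(S)\subseteq f(S)$ for all $S$. Every member of a position has a rule inside that position, and members of $I$ have the empty rule. So $(\rightsquigarrow,f')$ is a scheme and the positions are fixed points.

Let $S'$ be a conflict-free fixed point of $f'$. It contains $G$, by induction along the iteration of $f$. Since $S'\subseteq f(S')$, it is admissible in the realization built from $(\rightsquigarrow,f)$ in Lemma 1. So it lies in some $E_i$. Suppose $S=S'\setminus G$ is nonempty. Then $S\in\mathcal S_i$, so $S$ meets $K_i$.

Each $v\in S\cap B_i$ satisfies $A_i(v)\subseteq S$. Indeed, one of its rules lies in $S'$. If it is the rule of side $i$, then $A_i(v)\subseteq\mathrm{In}_i(v)=W_i(v)\subseteq S$. If it is the rule of side $j$, then $W_j(v)\subseteq S\subseteq U_i$, so $A_i(v)=W_j(v)$.

For $v\in K_i\subseteq B_i$ we have $A_i(v)=\mathrm{In}_i(v)$. As $K_i$ is strongly connected, it follows that $K_i\subseteq S$. The definition of $C_i$ now gives $B_i\subseteq S$. The remaining members of $U_i$ lie in $S$ by induction in order of decreasing $p_{\lambda_i}$, using their rules of side $i$. Thus $S'=E_i$, and the scheme is exact. ∎

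### 5. Proof of Lemma 5

From Definition 5, each defender of $z$, $\alpha_j$, $\beta_j$, $\gamma_j$ or $o_j$ forms a direct reason on its own. Every other argument has just one direct reason, the set of all its defenders.

Identify subsets of $E_0$ with truth assignments. Call $S\subseteq E_0$ *regular* if it contains $h_0,k_0,z$ and satisfies, for all $j$,
$$\alpha_j=a_j,\quad\beta_j=b_j,\quad\gamma_j=c_j,\quad o_j=r_j=a_j\vee b_j,\quad w_j=(a_j\vee b_j)\wedge c_j .$$
Let $M$ be $E_0$ without $h_0$, $k_0$ and the oracles. A set $S\subseteq E_0$ containing $h_0$ and $k_0$ is regular iff $\rho(S)\cap M=S\cap M$.

**(a)** Let the $s_y$ be Skolem functions. Let $h_0,h_1,h_2$ attack one another, and likewise $k_0,k_1,k_2$, with no other attacks. Then (S1) holds and the positions are admissible.

Generate $f$ from all direct reasons and, for each oracle $y$, the additional rules $S_\tau$ with $s_y(\tau)=1$. These rules are nonempty and the oracles are unattacked, so we obtain a scheme. The table shows that no position contains a rule for an argument outside it. Hence the positions are fixed points.

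Let $S$ be a conflict-free fixed point. Then $h_0\in S$ iff $k_0\in S$, and $h_2\in S$ iff $k_2\in S$. There are three cases.

*Case 1: $h_0\in S$.* Then $h_1,k_1,h_2,k_2\notin S$, and so no $q_j$ is in $S$. Thus $S\subseteq E_0$ and $S$ is regular. The rule for $h_0$ gives $\mathit{out}\in S$.

Suppose $\mathit{clash}\notin S$. Then the literal wires in $S$ describe an assignment falsifying $\varphi$. By the rules for the oracles, each $y$ takes the value given by $s_y$, which is impossible. So $\mathit{clash}\in S$. This puts all literal gates in $S$, then all oracles, and then all inner gates. Hence $S=E_0$.

*Case 2: $h_2\in S$.* Then $h_0,k_0,h_1,k_1\notin S$, so $z\notin S$. It follows in turn that $S$ contains no $r_j$, no $q_j$, no gate, no oracle and no $\alpha_j$. It contains all $\beta_j,\gamma_j,o_j$. Hence $S=E_2$.

*Case 3: $h_0,h_2\notin S$.* Now $w_j\in S$ implies $\gamma_j\in S$, and so $c_j\in S$. This excludes the literal gates, hence the oracles, and hence the inner gates by acyclicity. So no $\beta_j$ or $\gamma_j$ is in $S$.

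If $k_1\notin S$, we exclude in turn $z$, all $r_j$, all $q_j$ and $h_1$, all $\alpha_j$, and all $o_j$. So $S=\emptyset$.

If $k_1\in S$, then $r_m,z,q_m\in S$. Moreover, $r_j\in S$ implies $o_j,\alpha_j,q_{j-1}\in S$, and for $j>1$ this implies $r_{j-1}\in S$. Descending to $q_0=h_1$ gives $S=E_1$.

Thus the scheme is exact.

**(b)** Let $(\rightsquigarrow,f)$ be any exact scheme. We first show that
$$f(S)\cap M=\rho(S)\cap M\qquad\text{for all }S\subseteq E_0. \tag{1}$$
We know that $\rho(S)\subseteq f(S)$. For $z,\alpha_j,\beta_j,\gamma_j,o_j$, the converse follows from (L) and $f(\emptyset)=\emptyset$. For $w_j$ and $r_j$, by (L) it suffices to show that neither of the two defenders is enough alone.

We have $f(\{r_j\})\subseteq f(E_1)=E_1$, and similarly $f(\{\gamma_j\})\subseteq E_2$ and $f(\{o_j\})\subseteq E_2$. Since $w_j\notin E_1\cup E_2$ and $r_j\notin E_2$, only the possibility $r_j\in f(\{z\})$ remains.

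Suppose $r_j\in f(\{z\})$, and put
$$T=\{k_1,z,r_j\}\cup\{q_{l-1},\alpha_l,o_l,r_l: j<l\le m\}\subseteq E_1\setminus\{h_1\}.$$
Every member of $T$ other than $r_j$ has a direct reason in $T$, so $T\subseteq f(T)$.

The only defender of $h_1$ in $E_1\setminus\{h_1\}$ is $r_m$, and $f(\{r_m\})\subseteq E_0$ does not contain $h_1$. By (L), $f$ maps $E_1\setminus\{h_1\}$ into itself. By (T), there is a fixed point inside $E_1$ that contains $k_1$ but not $h_1$. It is conflict-free and is not a position. This contradiction proves (1).

Now suppose the $s_y$ are not Skolem functions. Then some assignment $\tau$ of all variables agrees with the $s_y$ and falsifies $\varphi$. Make $h_0,k_0,z$ true, give the literal wires the values of $\tau$, and evaluate the inner gates. Then $\mathit{clash}$ is false and $\mathit{out}$ is true. Each literal gate satisfies its equation $\ell=(\ell\vee\mathit{clash})\wedge h_0$. So these values extend to a regular set $S\subseteq E_0$.

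We check that $f(S)=S$. Monotonicity gives $f(S)\subseteq E_0$. The two sets agree on $M$ by (1). They agree on the oracles by (L) and the definition of $s_y$. Finally, $h_0,k_0\in\rho(S)\subseteq f(S)$, because $h_0,k_0,\mathit{out}\in S$.

So $S$ is a conflict-free fixed point that contains $h_0$ but not $\mathit{clash}$. It is not a position, which contradicts exactness. ∎
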